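# Laziness cannot replace assignment: a tight logarithmic lower bound from nested combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that lazy, purely functional programs cannot always match the speed of programs that use assignment. We give an online problem that a pointer program with assignment solves in $O(n)$ steps, and for which every lazy pure program needs $\Omega(n\log n)$ steps. No larger gap is possible. This settles the question left open in 1997, when Bird, Jones and de Moor showed that laziness defeats Pippenger's lower bound for pure Lisp. Unlike Pippenger's bound, ours allows the program to compute with its data. It also extends to a tight trade-off: if each memory field may be written $u\ge2$ times, the slowdown is $\Theta(\log n/\log u)$. The proof shows that a quickly answered query is described by a nested combination, that is, a combination of combinations of stored numbers, and that a lazy heap offers too few of these.

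## 1 Introduction

Pure functional languages allow an algorithm to be calculated from its specification by equational reasoning (Bird & de Moor, 1997). This is valuable wherever correctness has to be guaranteed. A recent example is the Deep-ICE algorithm of He, Miao & Little (2025) for training two-layer networks. It is derived as a pure recursion, while its sequential implementation fills a mutable table. Such changes of style raise an old question (Ponder et al., 1988): does purity have an unavoidable cost in running time?

The cost is at most a logarithmic factor, because a mutable heap can be represented by a balanced tree. However, lower bounds are scarce. Ben-Amram & Galil (1992) proved a logarithmic gap between random access and pointers, which measures the value of address arithmetic rather than that of assignment. The closest related work is that of Pippenger (1997). In his problem, a stored permutation is applied to successive batches of items. Lisp with assignment solves it in $O(n)$ steps, whereas eager pure Lisp needs $\Omega(n\log n)$. The theorem assumes that the computation is *online*, so that answers cannot be postponed, and *symbolic*, so that items are indivisible atoms.

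Bird, Jones & de Moor (1997) then solved Pippenger's problem in linear time with a *lazy* pure program. A lazy evaluator overwrites a suspended expression with its value, and this limited mutation is enough to reuse the permutation. The same mechanism underlies many efficient functional data structures (Okasaki, 1998). To the best of our knowledge, it has since remained open whether laziness can always replace assignment at constant overhead.

We answer this question negatively, with an argument that parallels two features of Deep-ICE. The first is its memory layout, in which one table entry is shared by very many combinations. Our hard problem refreshes a similar table. The second is its reduction of a continuous family of models to a finite count of *nested combinations*, the $K$-combinations of $D$-combinations. We make a reduction of the same kind for the ways in which a program can answer a query. Our contributions are the following.

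- **Separation of laziness from assignment.** One online symbolic problem takes $\Theta(n)$ steps with assignment and $\Theta(n\log n)$ steps under pure lazy evaluation.
- **No indivisibility assumption.** The lower bound survives unit-cost real arithmetic, comparisons, rounding and arbitrary continuously differentiable primitives. Thus the program may store its data in coded form.
- **A tight trade-off.** With at most $u$ writes per field, the problem takes $\Theta(n\log n/\log 2u)$ steps.
- **Sharing is also necessary.** The same lower bound holds with unlimited assignment if at most $u$ fields point to any cell.

Several ingredients are borrowed. Bounding the time of a pointer machine by counting groups of nearby cells is the method of Chazelle (1990) and Chazelle & Rosenberg (1996) for static range reporting. Ben-Amram & Galil (1992) already allowed continuous operations on real data. The use of counting against all linear encodings is in the spirit of Valiant (1977). The importance of in-degree for avoiding overwrites goes back to Driscoll et al. (1989).

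Section 2 develops the lower bound: Section 2.1 defines the machines, Section 2.2 specifies the problem, Section 2.3 counts nested combinations, and Section 2.4 applies the count to heaps. Section 3 gives matching algorithms, and Section 4 discusses the scope of the results. All proofs are in Appendix A. Logarithms are to base two.

## 2 Theory

### 2.1 Theory of heaps

**Pointer programs.** A *pointer program* is a finite deterministic program with $f\ge2$ registers and an initially empty heap of cells, each with $f$ fields. A register or field holds a pointer, a real number, or a symbol from a finite alphabet. Each of the following instructions takes one step:

- copy a register or a constant into a register;
- allocate a cell, initializing its fields from registers;
- load from, or store into, a field of a cell to which a register points;
- apply a numerical primitive to registers;
- branch on the kind of a value, on a symbol, on equality of two pointers, or on the sign of a real;
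- read the next input item, or print a register.

A numerical primitive is either the floor function or a $C^1$ function on an open subset of some $\mathbb R^k$, applied within its domain. Examples are $+,-,\times,\div$ and $\exp$. Symbolic Lisp programs are a special case, in which the data atoms are reals that are only copied and tested for equality.

A *write* gives a value to a field, either at allocation or by a store. For an integer $u\geq1$, a run is

- **$u$-write-bounded** if no field is written more than $u$ times;
- **$u$-sharing-bounded** if, at every moment, each cell is pointed to by at most $u$ fields of cells reachable from the registers.

Eager pure programs never store, so their runs are $1$-write-bounded.

**Lazy programs.** A *lazy program* is a term of the call-by-need language of Launchbury (1993), with higher-order functions, recursive `let`, constructors, `case`, and the numerical operations above. As in Bird et al. (1997), it maps a lazily read input list to an output list. Its running time is the number of transitions of the standard environment machine for call-by-need (Sestoft, 1997), which we recall in Appendix A.1.

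**Lemma 1.** *Every lazy program is simulated, with constant overhead and the same order of input and output, by a pointer program whose runs are $4$-write-bounded.*

See Appendix A.1 for the proof. No other property of laziness is needed.

### 2.2 Problem specification

For an integer $\ell\ge8$, put
$$L=2^\ell,\qquad N=L^2,\qquad Q=N^5 .$$
There are $N$ *slots*, indexed by $[N]=\{0,\dots,N-1\}$. An $L$-combination is an $L$-element subset of $[N]$, listed in increasing order. An input to the **shared combination problem** has three parts.

1. The *header* $1^\ell0$.
2. A *catalogue* $V=[V_0,\dots,V_{Q-1}]$ of $L$-combinations, with each slot index given in $2\ell$ bits.
3. A sequence of $Q$ *rounds*. A round consists of a list $x$ of $N$ reals, followed by $L$ *queries*. A query is an index $q\in[Q]$, given in $10\ell$ bits.

The answer to a query repeats its bits and then lists the current values of the selected slots:
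$$\mathit{answer}(V,x,q)=q\mathbin{+\!\!+}[\,x_v\mid v\leftarrow V_q\,]. \tag{1}$$
A program solves the problem *online* if it prints each answer before reading any item that follows the query. Since $12\ell\le L$, the input length $n$ satisfies
$$QN\le n=\ell+1+2\ell LQ+Q(N+10\ell L)\le3QN,\qquad \log n\le13\ell. \tag{2}$$

With assignment, the problem is easy. Each slot is a cell, and each $V_q$ is a list of pointers to slots. Overwriting the $N$ slots then refreshes all $Q$ combinations at once. We must show that no representation available to a lazy program achieves the same effect.

### 2.3 A catalogue that defeats nested combinations

Put
$$K=L/8,\qquad D=\lfloor L^{1/4}\rfloor,\qquad M=L^3 .$$
A *table* is a list of $M$ blocks, each consisting of $D$ vectors in $\mathbb R^N$. A *nested combination* is a choice of $K$ of these blocks. Let $e_v$ denote the $v$th unit vector. The table **serves** an $L$-combination $W$ if the vectors of some nested combination span a space that contains $e_v$ for every $v\in W$.

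A table has continuously many parameters, and it may be designed with full knowledge of the catalogue. Nevertheless, tables fall into finitely many classes according to what they serve, and this yields the following lemma.

**Lemma 2.** *For every $\ell\ge8$ there is a catalogue such that every table serves $V_q$ for fewer than $Q/2$ indices $q$.*

See Appendix A.2 for the proof. We fix this catalogue for the rest of Section 2.

### 2.4 From heaps to nested combinations

Consider a pointer program that solves the problem online. For bookkeeping, we make it allocate a *root* cell holding a copy of its registers just before each read instruction. The pointer to this cell is discarded. The change at most doubles the running time and preserves both kinds of boundedness.

Let $t$ be the worst-case time of the modified program on inputs with the fixed catalogue. We may assume that $t$ is finite. Such an input consists of a query sequence and a *data vector* in $\mathbb R^{QN}$.

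**Lemma 3.** *There is a nonempty open set $U\subseteq\mathbb R^{QN}$ with the following property. For each query sequence, all data vectors in $U$ lead to the same sequence of executed instructions, every real in the run is a $C^1$ function on $U$, and every result of the floor function is constant on $U$.*

See Appendix A.3 for the proof. Fix $\xi\in U$, and from now on consider runs with data vector $\xi$.

Round $r$ begins when its first real is read, and lasts until the next round begins or the run ends. Within round $r$, the *gradient* of a real is its vector of partial derivatives at $\xi$ with respect to the $N$ reals of that round. A real written before the round has gradient zero.

The *snapshot* of a query is the heap just before the first bit of the query is read. Fix an integer $d\geq 1$. In a snapshot:

- a cell is *live* if it is reachable from the latest root;
- a field is *fresh* if it holds a real that was written in the current round;
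- the *block* of a live cell $z$ is the set of fresh fields in cells reachable from $z$ along fewer than $d$ pointers;
- a live cell is *active* if its block is nonempty.

The *cost* of a query is the number of steps from reading its first bit to printing the last item of its answer, inclusive.

**Lemma 4 (Fast queries are nested combinations).** *If the query $q$ costs fewer than $Kd$ steps, then its snapshot has a collection of at most $K$ blocks whose gradients span a space containing $e_v$ for all $v\in V_q$.*

Let $b_r$ be the largest number of active cells in a snapshot of round $r$.

**Lemma 5 (Few cells are active).** *Suppose that $(2fu)^d\le D$. Then every block has at most $D$ fields. If the run is $u$-write-bounded or $u$-sharing-bounded, then*
$$\sum_{r=1}^{Q} b_r\le tD .$$

See Appendices A.4 and A.5 for the proofs. Lemma 5 is where unrestricted programs escape. In the solution described in Section 2.2, just $N$ stores make all $QL$ cells of the catalogue active when $d\geq2$, and they do so again in every round.

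Together, the lemmas show that a constant fraction of random queries must be slow.

**Theorem 1.** *Suppose that a pointer program solves the shared combination problem online, and that each of its runs on inputs of length $n$ is $u$-write-bounded or $u$-sharing-bounded. Then on some input of length $n$ it takes at least*
$$\frac{n\log n}{20000\,\log(2fu)}$$
*steps. Here $n$ is any valid input length, and $u$ may depend on $n$.*

See Appendix A.6 for the proof. By Lemma 1, the case $u=4$ covers every lazy program.

**Generalization to integer data.** Theorem 1 also holds when the data are unbounded integers and the numerical operations are $+,-,\times$ and sign tests, at unit cost. Only Lemma 3 has to be replaced, as explained in Appendix A.3.

**Generalization to other machines.** Single-assignment variables give $O(1)$-write-bounded runs, even if the program can test whether a variable has been assigned. Kolmogorov–Uspensky machines work on graphs of bounded degree, so their runs are $O(1)$-sharing-bounded. Hence, when cells can carry atoms or reals, these machines are slower by a logarithmic factor on our problem than the storage modification machines of Schönhage (1980). This does not decide the comparison over a finite alphabet discussed by Gurevich (1988).

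## 3 Comparative analysis

We now compare Theorem 1 with what programs can achieve.

**Theorem 2.** *The shared combination problem can be solved online, treating the reals as indivisible atoms,*

1. *in $O(n)$ steps with unrestricted assignment;*
2. *in $O(n\log n)$ steps by an eager pure program, and also by a lazy program;*
3. *in $O(n\log n/\log u)$ steps with $u$-write-bounded runs, for any $u=u(\ell)$ with $2\le u\le Q$ that an eager pure program can compute in unary in $O(n)$ steps.*

See Appendix A.7 for the algorithms. Lemma 1 and Theorems 1 and 2 give the main result.

**Corollary 1.** *The online complexity of the shared combination problem is $\Theta(n)$ for pointer programs with assignment, and $\Theta(n\log n)$ for lazy pure programs.*

| Online problem | Eager pure | Lazy pure | With assignment |
|---|---|---|---|
| Repeated permutation (Pippenger, 1997; Bird et al., 1997) | $\Theta(n\log n)$ | $\Theta(n)$ | $\Theta(n)$ |
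| Shared combinations (this paper) | $\Theta(n\log n)$ | $\Theta(n\log n)$ | $\Theta(n)$ |

*Table 1: Running times of symbolic programs. Each adjacent pair of models is separated by a logarithmic factor.*

The two rows differ in how much has to be kept current. A single permutation is used in every round, so a lazy program can afford to advance all of its pointers in every round. A catalogue is far too large for this, and the program does not know which combination will be requested next.

## 4 Discussion and conclusion

We have shown that lazy evaluation cannot simulate assignment with constant overhead. The logarithmic overhead of the usual tree simulation is optimal, and arithmetic on the data does not reduce it. The reason is that a cell of a lazy heap is close to only a few writes during its entire lifetime.

The result has three limits. First, like Pippenger's theorem, it compares pointer-based languages, so neither side has primitive arrays with constant-time indexing. Second, the proof needs the online condition, because each query must be independent of its snapshot. Third, the data range over an infinite domain. We do not obtain a separation for offline problems or for inputs consisting only of bits, and both are natural directions for further work.

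## Reproducibility statement

The paper contains no experiments. The only external theorem used in the proofs is the zero-pattern bound stated in Appendix A.2.

## A Proofs

### A.1 Lazy programs are write-bounded

*Proof of Lemma 1.* A *closure* is a real, or a subexpression of the program together with a heap pointer for each of its free variables. The call-by-need machine has a current closure, a stack of frames and a heap of closures. Its transitions are as follows.

- A `let` allocates one closure for each binding and continues with the body.
- An application, a `case` or a numerical operation pushes a frame and continues with a subexpression.
- A variable whose closure is a value continues with that value. Otherwise, the machine marks the closure as under evaluation, pushes an update frame and evaluates the closure. Entering a marked closure is an error.
- A value pops the top frame. Depending on the frame, the machine binds an argument, selects an alternative, supplies an operand, or overwrites the marked closure with the value.

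The unread input is a special suspended closure. When forced, it reads one item and evaluates to a list node containing that item and a new closure of the same kind. A fixed driver forces and prints the output list, item by item.

Since the program is fixed, a closure or frame consists of one symbol and a bounded number of pointers and reals. It therefore fits into one cell for a suitable $f$. Represent the stack as a linked list, so that pushing allocates a cell and popping changes only registers. Each transition then takes $O(1)$ instructions.

The fields of a frame are written only at allocation. A field of a heap closure is written at most four times: at allocation, when recursive bindings are tied, when the closure is marked, and when it is updated. After the update the closure is a value, and it never changes again. ∎

### A.2 Counting nested combinations

We use the following theorem of Rónyai, Babai & Ganapathy (2001). Given $h$ polynomials of degree at most $\delta$ in $m$ variables over a field, the *zero-pattern* of a point is the set of indices of the polynomials that vanish there. The number of zero-patterns is at most $\binom{h\delta+m}{m}$, which is at most $(h\delta+1)^m$.

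*Proof of Lemma 2.* First fix a table. A nested combination spans a space of dimension at most $KD$, and this space contains at most $KD$ of the vectors $e_v$. Hence the number of $L$-combinations served is at most
$$\binom MK\binom{KD}{L}\le M^K\Big(\frac{eKD}{L}\Big)^L\le L^{3L/8}D^L\le L^{5L/8}.$$
There are $\binom NL\ge(N/L)^L=L^L$ combinations in total. A uniformly random one is thus served with probability at most $L^{-3L/8}\le1/16$.

Choose $V_0,\dots,V_{Q-1}$ independently and uniformly. The probability that the fixed table serves at least $Q/2$ of them is at most
$$\binom{Q}{Q/2}16^{-Q/2}\le2^{-Q}. \tag{3}$$

Next, we count the families of combinations that tables can serve. Form the matrix whose columns are the $MD$ vectors of the table, followed by $e_0,\dots,e_{N-1}$. It has rank $N$, so a set of columns is independent exactly when it extends to $N$ columns with nonzero determinant. The zero-pattern of the $N\times N$ minors therefore determines the rank of every set of columns, and with it the family served.

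The matrix has $MD+N\le N^2$ columns. There are consequently at most $N^{2N}$ such minors, each of degree at most $N$ in the $MDN\le N^3$ coordinates of the table. The number of families is at most
$$\big(N^{2N+1}+1\big)^{N^3}\le2^{3N^4\log N}<2^{N^5}=2^Q .$$
By (3) and the union bound, some catalogue has fewer than $Q/2$ of its entries in each family. ∎

### A.3 Fixing the control flow

*Proof of Lemma 3.* There are finitely many query sequences, and each run has at most $t$ steps. Start with $U=\mathbb R^{QN}$ and process the sequences one after another, instruction by instruction. We maintain the claimed properties for everything processed so far. They are preserved when $U$ is replaced by a nonempty open subset.

Inputs and constants are $C^1$ functions, and so is a $C^1$ primitive applied to $C^1$ functions. Kinds, symbols and pointers are determined by the query sequence and the instructions already executed. Branches on them therefore do not depend on the point of $U$. Two cases remain, each involving a continuous function $g$ on $U$.

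- *A sign test of $g$.* If $g$ vanishes on $U$, keep $U$. Otherwise, replace $U$ by a nonempty one of the open sets $\{g>0\}$ and $\{g<0\}$.
- *The floor of $g$.* If $g$ takes a non-integer value, then $\lfloor g\rfloor$ is constant near that point. Otherwise $g$ is continuous and integer-valued, so it is constant on any ball in $U$. In both cases, shrink $U$ so that $\lfloor g\rfloor$ is constant.

The process ends after finitely many restrictions. ∎

The later proofs use only the following two consequences.

- **(G1)** The gradient of the result of a numerical primitive lies in the span of the gradients of its arguments. This is the chain rule, or is trivial for a constant result.
- **(G2)** The real printed for slot $v$ has gradient $e_v$, because correctness makes it equal to $x_v$ throughout $U$.

**Integer data.** Call two vectors in $\mathbb Z^{QN}$ equivalent if they give the same executed instructions for every query sequence. There are finitely many classes. If each class lay in the zero set of a nonzero polynomial, then the product of these polynomials would vanish on $\mathbb Z^{QN}$, which is impossible. So some class lies in no such zero set.

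Along the instruction sequences of that class, every computed number is a polynomial in the data. The polynomial printed for slot $v$ agrees with $x_v$ on the class, and is therefore identically $x_v$. Choose $\xi$ in the class and use the gradients of these polynomials at $\xi$. Then (G1) and (G2) hold, and numbers computed before a round still have gradient zero in that round.

### A.4 Fast queries are nested combinations

*Proof of Lemma 4.* The answer begins with the first bit of $q$, so none of it can be printed before that bit is read. By the online condition, no real is read from the input while the query is being answered.

Let $Z$ consist of the root and all cells of the snapshot from which a field is loaded during the query. Then $|Z|\le Kd$.

*The cells of $Z$ form a tree.* Let $z\in Z$ be different from the root, and consider the first moment of the query at which a register points to $z$. If this is the start of the query, then the root points to $z$. Otherwise, the pointer has just been loaded from a field. That field was not written during the query, because writes copy registers, and no register held the pointer earlier in the query. It is thus an unchanged field of a cell $z'\in Z$, to which a register pointed earlier. Take the root or $z'$, respectively, as the parent of $z$. This gives a spanning tree of $Z$ whose edges are pointers of the snapshot. In particular, all cells of $Z$ are live.

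*The tree is covered by $K$ blocks.* While the tree has a node of depth at least $d$, take a deepest node and let $z$ be its ancestor $d-1$ levels above. Select $z$ and delete its subtree. That subtree has at least $d$ nodes, all at distance less than $d$ from $z$, and it does not contain the root. When no such node remains, select the root.

If there were $j$ deletions, then $jd+1\le Kd$, so $j+1\le K$ cells were selected. Their blocks contain every fresh field of $Z$. Let $S$ be the span of the gradients in these blocks.

*All gradients stay in $S$.* A real held by a cell of $Z$ in the snapshot is either fresh or has gradient zero, so its gradient lies in $S$. This includes the initial registers, which are copied in the root. Any real that later enters a register is one of the following:

- a constant;
- a value held by a cell of $Z$ in the snapshot;
- a copy, possibly through the heap, of a value held in a register earlier in the query;
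- the result of a primitive applied to registers.

By induction and (G1), its gradient lies in $S$. Finally, (G2) gives $e_v\in S$ for every $v\in V_q$. ∎

### A.5 Few cells are active

*Proof of Lemma 5.* A block has at most $f\sum_{i<d}f^i\le2f^d\le D$ fields.

Suppose that the run is $u$-write-bounded. Its *history graph* has an edge $z\to z'$ whenever a field of $z$ points to $z'$ at some time during the run. Each cell receives at most $fu$ writes, so the graph has out-degree at most $fu$. Let $H(z)$ be the set of all writes, over the whole run, to cells at distance less than $d$ from $z$ in this graph. Then
$$|H(z)|\le fu\sum_{i<d}(fu)^i\le2(fu)^d\le D .$$
If $z$ is active in a snapshot of round $r$, then $H(z)$ contains a write made in round $r$. Thus each cell is active in at most $D$ rounds. The run allocates at most $t$ cells, so $\sum_r b_r\le tD$.

Suppose instead that the run is $u$-sharing-bounded, and that round $r$ lasts $t_r$ steps. An instruction writes to at most one cell, so a snapshot of this round has at most $t_r$ cells with fresh fields. Counting the root, each cell is pointed to by at most $u+f$ fields of live cells. It can therefore be reached along fewer than $d$ pointers from at most
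$$\sum_{i<d}(u+f)^i\le(u+f)^d\le(2fu)^d\le D$$
live cells. Hence $b_r\le t_rD$, and summing over $r$ completes the proof. ∎

### A.6 Proof of the lower bound

*Proof of Theorem 1.* Use the catalogue of Lemma 2, let $t$ be as in Section 2.4, and set
$$d=\Big\lfloor\frac{\ell}{4\log(2fu)}\Big\rfloor .$$
The integer $(2fu)^d$ is at most $L^{1/4}$, and hence at most $D$. We claim that
$$t\ge QNd/32. \tag{4}$$
This is clear if $d=0$ or $t>QN\ell$. So assume that $d\ge1$ and $t\le QN\ell$.

Call a snapshot *small* if it has at most $M$ active cells. For every query sequence, Lemma 5 gives
$$\sum_r b_r\le tD\le Q\,\ell L^{9/4}\le QM/2,$$
where we used $2\ell\le L^{3/4}$ for $\ell\ge8$. At least half of the rounds therefore satisfy $b_r\le M$. So at least $QL/2$ of the $QL$ snapshots are small.

Now choose all queries independently and uniformly. The snapshot of a query, including its gradients, depends only on the earlier queries. Condition on these, and suppose that the snapshot is small. The gradients in the blocks of its active cells form a table, after padding with zero vectors and zero blocks. By Lemma 2, this table fails to serve the requested combination with probability greater than $1/2$. In that event, Lemma 4 shows that the query costs at least $Kd$ steps.

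The expected number of queries that cost at least $Kd$ is thus at least $QL/4$. By the online condition, different queries occupy disjoint intervals of time. Hence
$$t\ge\frac{QL}{4}\cdot Kd=\frac{QNd}{32},$$
which proves (4).

The program prints $QN$ reals, so also $t\ge QN$. Averaging this with (4) gives
$$t\ge\frac{QN(d+1)}{64}\ge\frac{QN\ell}{256\log(2fu)} .$$
The original program takes at least $t/2$ steps in the worst case, and $QN\ell\ge n\log n/39$ by (2). Since $2\cdot256\cdot39<20000$, the theorem follows. ∎

### A.7 Algorithms

**Algorithm 1: Shared combinations with assignment**

1. Read $\ell$. By repeated doubling, build lists of lengths $L$, $N$ and $Q$ to serve as loop counters.
2. Allocate $N$ slot cells. Build a list of them and a complete binary tree over them.
3. For each catalogue entry, look up its $L$ indices in the tree and build the list of pointers to those slots.
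4. Build a complete binary tree over the $Q$ lists.
5. In each round:
   - read the $N$ reals and store them in the slots;
   - for each of the $L$ queries, print its bits while following them down the second tree, and then print the contents of the slots in the list found.

*Proof of Theorem 2.* (1) Lists are built by allocation and reversal, and trees by repeatedly pairing neighbours. Steps 1–4 take $O(QL\ell)$ time and use no stores. Each round takes $O(N+L(\ell+L))=O(N)$ time. The total is $O(QN)=O(n)$.

(2) Keep the catalogue indices as lists of bits. In each round, build a new complete binary tree over the $N$ reals, and find each requested value in $O(\ell)$ steps. This uses no stores and takes $O(QN\ell)=O(n\log n)$ time. A lazy program can follow the same order of evaluation, with constant overhead, by forcing each intermediate result.

(3) Let $h$ be the number of base-$u$ digits of $Q$, so that $h=O(\log n/\log u)$. In Algorithm 1, replace each slot by a chain of cells $c_{h-1}\to\dots\to c_0$. All outside pointers go to $c_{h-1}$, and $c_0$ holds the real. Keep the round number $r\in\{1,\dots,Q\}$ as an immutable list of base-$u$ digits, each represented by a pointer into a list of length $u$.

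In round $r$, let $j<h$ be the number of trailing zero digits of $r$. If $j=0$, store each new real in the cell $c_0$ of its slot. Otherwise, allocate a new chain $c_{j-1}\to\dots\to c_0$ holding the real, and store a pointer to it in $c_j$.

The cell in position $i$ is overwritten only when digit $i$ increases, and it is replaced when that digit returns to zero. So each field is written at most $u$ times, including its allocation. Reading or updating a slot takes $O(h)$ steps, which gives $O(nh)$ steps in total. ∎
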